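# Exact Excitation Conditions for Time-Varying Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo (1994) derived the stability of the standard tracking algorithms from an excitation condition, and verified it for two classes of stable autoregressions with random coefficients. This paper determines how far these verifications extend.

First, let the coefficients and the noise be mutually independent, nonconstant i.i.d. sequences. If the possible characteristic polynomials have no common root, the condition holds without any stability or moment assumption. In general, under positive and negative moment assumptions of arbitrarily small order, it holds if and only if $\rho<\max\{1,e^\gamma\}$. Here $\rho$ is the largest modulus of a common root, and $\gamma$ is the Lyapunov exponent after the common roots are cancelled. The same inequality characterizes exponential stability of least mean squares and boundedness in mean of the Kalman filter's Riccati matrix.

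Second, for small fluctuations about a stable model that are dominated by a first-order linear process, Guo's exponential tail assumption is weakened to a log-normal one. An example shows that it cannot be weakened further.

**Key words.** excitation condition, random coefficient autoregression, least mean squares, Kalman filter, Lyapunov exponent

## 1. Introduction

When a tracking algorithm is applied to an autoregression, the regressors are generated by the system itself. Whether they excite every direction is then a property of the model. We consider

$$y_k=\theta_k^\tau\varphi_k+v_k,\qquad \varphi_k=(y_{k-1},\dots,y_{k-p})^\tau,\qquad k\ge0,\tag{1.1}$$

with an arbitrary deterministic $\varphi_0$. Equivalently,

$$\varphi_{k+1}=A_k\varphi_k+bv_k,\qquad A_k=A(\theta_k),\qquad b=(1,0,\dots,0)^\tau,\tag{1.2}$$

where $A(\theta)$ is the companion matrix with first row $\theta^\tau$. Its characteristic polynomial is denoted by $a_\theta(z)$. Put $\Psi_k=\varphi_k\varphi_k^\tau/(1+\|\varphi_k\|^2)$. Two algorithms will concern us.

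*Least mean squares (LMS).* With step size $\mu\in(0,1]$, the estimation error is propagated by

$$\Phi_\mu(n,m)=(I-\mu\Psi_n)\cdots(I-\mu\Psi_{m+1}).\tag{1.3}$$

We call LMS exponentially stable if $E\|\Phi_\mu(n,m)\|\le M\lambda^{n-m}$ for all $n\ge m\ge0$, with some $M<\infty$ and $\lambda<1$.

*Kalman filter (KF).* For chosen $P_0>0$, $Q>0$ and $R>0$, the gain is computed from

$$P_{k+1}=(P_k^{-1}+R^{-1}\varphi_k\varphi_k^\tau)^{-1}+Q.\tag{1.4}$$

Guo [1] analyzed both under the following condition.

**Condition 1.1** ([1, Condition 3.1]). The regressors are adapted to a filtration $\{\mathcal F_k\}$, and for some integer $h>0$ the variables

$$\lambda_k=\lambda_{\min}\Big\{E\Big[\frac1{1+h}\sum_{i=kh+1}^{(k+1)h}\Psi_i\,\Big|\,\mathcal F_{kh}\Big]\Big\}$$

satisfy $E\prod_{k=m+1}^n(1-\lambda_k)\le M\lambda^{n-m}$ for all $n\ge m\ge0$, with some $M<\infty$ and $\lambda<1$.

We shall use three of his results.

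- **(G1)** Condition 1.1 makes LMS exponentially stable for every $\mu\in(0,1]$ [1, Theorem 2.1 and Lemma 2.3].
- **(G2)** Condition 1.1 implies $\sup_kE\|P_k\|<\infty$ [1, Lemma 4.2].
- **(G3)** Exponential stability of LMS for some $\mu$ implies, for some $h$, that [1, Theorem 2.2]

$$\inf_k\lambda_{\min}\Big\{\sum_{i=kh+1}^{(k+1)h}E\Psi_i\Big\}>0.\tag{1.5}$$

Condition 1.1 is verified in [1, §3] for two classes of models. In the first, the $A_k$ are independent and their products over $p$ steps contract in $L_4$. In the second, $A_k$ is a stable matrix plus a small fluctuation, dominated by a linear process whose innovations have an exponential moment. Remark 3.2 of [1] observes that these hypotheses are not the weakest possible.

The later results closest to ours also keep the regressors recurrent. Priouret and Veretennikov [3] and Durmus et al. [5] treat small-step algorithms driven by Markov chains under recurrence conditions. Moulines, Priouret and Roueff [4] treat stable autoregressions with smooth deterministic coefficients. Berkes, Horváth and Ling [6] study estimation in explosive random coefficient models of order one, where there is only one direction to excite.

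Our contributions are the following.

(i) For the i.i.d. model of Assumption 2.1 below, the only obstruction to excitation is a root common to all the characteristic polynomials. Without one, Condition 1.1 holds however explosive or heavy-tailed the model is (Theorem 2.1).

(ii) For the same model, under the moment assumption (3.1), we obtain a necessary and sufficient criterion that includes the boundary case (Theorem 3.1). Where it fails, the conclusions of (G1) and (G2) also fail, so no weaker excitation condition can recover them.

(iii) For Guo's second class, we show that the exact tail requirement on the innovations is log-normal (Theorems 4.1 and 4.2). In particular, finite moments of all orders do not suffice.

The proof of (ii) uses known ideas from the theory of random matrix products [7]–[11], credited where they occur.

## 2. Excitation over a finite horizon

### 2.1. Preliminaries

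The letters $c,C$ denote positive constants that may change from line to line. We begin with a variant of the drift argument in [1, Proposition 3.2].

**Lemma 2.1.** Let $V_k\ge0$ and $\lambda_k\in[0,1]$ be adapted to $\{\mathcal G_k\}$, with $EV_0<\infty$ and

$$E[V_{k+1}|\mathcal G_k]\le\alpha V_k+C_0,\qquad 0<\alpha<1,\quad C_0>0.$$

Suppose that for every $K$ there is $\delta>0$ such that $\lambda_k\ge\delta$ on $\{V_k\le K\}$ for all $k$. Then $E\prod_{k=m+1}^n(1-\lambda_k)\le M\lambda^{n-m}$ for some $M<\infty$ and $\lambda<1$.

*Proof.* Take $K=2C_0/(1-\alpha)$, the corresponding $\delta$, and $D=2C_0/\delta$. Consider $(1-\lambda_k)E[V_{k+1}+D|\mathcal G_k]$. On $\{V_k\le K\}$ it is at most $\alpha V_k+(1-\delta/2)D$. On $\{V_k>K\}$ it is at most $\frac{1+\alpha}2V_k+D$. In both cases it is at most $\lambda(V_k+D)$, for a constant $\lambda<1$. Iterating gives

$$D\,E\prod_{k=m+1}^n(1-\lambda_k)\le\lambda^{n-m}(EV_{m+1}+D),$$

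and $\sup_mEV_m<\infty$. ∎

### 2.2. The common factor

**Assumption 2.1.** The sequences $\{\theta_k\}$ and $\{v_k\}$ are i.i.d. and mutually independent. Neither $\theta_0$ nor $v_0$ is almost surely constant. The filtration is $\mathcal F_k=\sigma\{\theta_i,v_i,\ i<k\}$.

Let $\Theta$ be the support of $\theta_0$, and let

$$q(z)=z^r+q_1z^{r-1}+\dots+q_r$$

be the greatest common divisor of the polynomials $a_\theta$, $\theta\in\Theta$. Write $a_\theta=f_\theta q$. The degree of $f_\theta$ is $s=p-r\ge1$. Let $F(\theta)$ be its companion matrix, and $F_k=F(\theta_k)$. Define

$$u_k=y_k+q_1y_{k-1}+\dots+q_ry_{k-r},\qquad U_k=(u_{k-1},\dots,u_{k-s})^\tau=T\varphi_k.$$

The matrix $T$ has rank $s$, and $Tb=(1,0,\dots,0)^\tau$. The factorization of $a_\theta$ gives

$$TA(\theta)=F(\theta)T,\qquad U_{k+1}=F_kU_k+Tb\,v_k.\tag{2.1}$$

Set $W=\ker T$, identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subset\mathbb R^{p+1}$, and put

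$$M_k=\begin{pmatrix}A_k&bv_k\\0&1\end{pmatrix},\qquad \chi(x)=\Big(\frac{1+\|x\|^2}{1+\|Tx\|^2}\Big)^{1/2}.$$

A fixed subspace is called *invariant* for a random matrix if it is almost surely mapped into itself. Part (iii) below adapts the usual irreducibility argument for companion matrices (cf. [12]).

**Lemma 2.2.** Under Assumption 2.1:

(i) The matrices $A(\theta)$, $\theta\in\Theta$, preserve $W$ and agree on it. Their restriction has characteristic polynomial $q$.

(ii) If $\bar\theta\in\mathbb R^p$ and $(\theta-\bar\theta)^\tau A(\bar\theta)^jx=0$ for all $\theta\in\Theta$ and $0\le j<p$, then $x\in W$.

(iii) Every invariant subspace for $M_0$ is contained in $W$ or contains $\mathbb R^p$.

*Proof.* (i) Invariance and the characteristic polynomial follow from (2.1). For $x\in W$, the vector $(A(\theta)-A(\theta'))x$ is a multiple of $b$ lying in $W$. It vanishes because $Tb\ne0$.

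(ii) By the Cayley–Hamilton theorem, the hypothesis holds for all $j\ge0$. Consider the noiseless output sequence generated by $A(\bar\theta)$ from $x$, including its initial values. It is annihilated by every $a_\theta(z)$, where $z$ is the forward shift. By Bézout's identity it is annihilated by $q(z)$. Hence $Tx=0$.

(iii) The difference of two matrices in the support of $M_0$ has range in $\mathbb Rb$. If some such difference is nonzero on the subspace, the subspace contains $b$. It then contains $\mathbb R^p$, since $b$ is cyclic for a companion matrix. Otherwise, varying $v$ shows that the last coordinate vanishes on the subspace, and (ii) applies with any $\bar\theta\in\Theta$. ∎

The next estimate shows that excitation can be lost only when the regressor is large and its direction is close to $W$.

**Lemma 2.3.** Under Assumption 2.1 there is $c>0$ such that

$$E\Big[\sum_{i=1}^{2p}\Psi_{k+i}\,\Big|\,\mathcal F_k\Big]\ge c\,\chi(\varphi_k)^{-2}I,\qquad k\ge0.\tag{2.2}$$

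*Proof.* It suffices to take $k=0$ and $\varphi_0=x$, with constants independent of $x$. Choose $L$ so large that conditioning on $\|\theta_0\|\le L$ preserves the affine hull of the support, and conditioning on $|v_0|\le L$ leaves a variance $\sigma^2>0$. Let $E'$ be expectation given

$$\{\|\theta_j\|\le L,\ |v_j|\le L,\ 0\le j<2p\}.$$

This event has positive probability, and conditioning on it preserves independence. On it, $1+\|\varphi_i\|^2\le C(1+\|x\|^2)$ for $i\le2p$. It is therefore enough to show, for unit vectors $w$, that

$$\sum_{i=1}^{2p}E'(w^\tau\varphi_i)^2\ge c(1+\|Tx\|^2).\tag{2.3}$$

Let $\bar\theta,\bar v$ be the conditioned means, $\Sigma$ the conditioned covariance of $\theta_0$, and $\bar A=A(\bar\theta)$. Then

$$\varphi_{j+1}=\bar A\varphi_j+b\bar v+b\xi_j,\qquad \xi_j=(\theta_j-\bar\theta)^\tau\varphi_j+v_j-\bar v.$$

The $\xi_j$ are martingale differences under $E'$. Since $E'\varphi_j-\bar A^jx$ does not depend on $x$,

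$$E'\xi_j^2\ge\sigma^2+\|\Sigma^{1/2}E'\varphi_j\|^2\ge c\,(1+\|\Sigma^{1/2}\bar A^jx\|^2).$$

By Lemma 2.2(ii), the null space of the quadratic form $\sum_{j<p}\|\Sigma^{1/2}\bar A^jx\|^2$ lies in $\ker T$. Hence $\sum_{j<p}E'\xi_j^2\ge c(1+\|Tx\|^2)$. Orthogonality of the $\xi_j$ gives

$$\sum_{i=1}^{2p}E'(w^\tau\varphi_i)^2\ge\sum_{j<p}E'\xi_j^2\ \sum_{l<p}(w^\tau\bar A^lb)^2.$$

The last sum is bounded below because $(\bar A,b)$ is controllable. This proves (2.3). ∎

### 2.3. No common root

**Theorem 2.1.** Under Assumption 2.1, suppose that the polynomials $a_\theta$, $\theta\in\Theta$, have no common complex root. Then Condition 1.1 holds with $h=2p$, and $\lambda_k$ is bounded below by a positive constant.

More generally, let $\pi$ be the law of $(\theta_0,v_0)$ in such a model. The conclusion holds for any model (1.1) in which $(\theta_k,v_k)$ is $\mathcal F_{k+1}$-measurable and its conditional law given $\mathcal F_k$ dominates $\kappa\pi$, for a constant $\kappa>0$.

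*Proof.* Here $q=1$, so $T=I$ and $\chi=1$. Apply Lemma 2.3. In the general case, the conditional law of the next $2p$ pairs dominates $\kappa^{2p}\pi^{\otimes2p}$. Since $\Psi_i\ge0$, the bound (2.2) persists with an extra factor $\kappa^{2p}$. ∎

These models therefore satisfy even the constant lower bound used in [2].

**Example 2.1.** Under Assumption 2.1, let the components of $\theta_0$ be independent, with the last not identically zero. Two points of $\Theta$ differ in exactly one coordinate, so $q$ divides a power of $z$. Also $q(0)\ne0$. Hence $q=1$ and Condition 1.1 holds.

With nonsingular innovations, the same estimate removes both the nominal stability and the small variance required in [1, Example 3.3].

**Corollary 2.1.** Let $\theta_k$ be any constant vector plus a stable ARMA process, with deterministic initial state and i.i.d. Gaussian innovations of nonsingular covariance. Let $\{v_k\}$ be i.i.d., nonconstant and independent of $\{\theta_k\}$. Then Condition 1.1 holds.

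*Proof.* Let $x_k$ be the ARMA state before the innovation at time $k$. On $\{\|x_k\|\le K\}$, the conditional law of $(\theta_k,\dots,\theta_{k+2p-1})$ is Gaussian, with bounded mean and a fixed nonsingular covariance. It thus dominates a positive multiple of the uniform law on a cube. By Example 2.1 and Lemma 2.3, the left side of (2.2) is at least $\delta(K)I$ on this event. Apply Lemma 2.1 to a quadratic Lyapunov function of $x_{2pk}$. ∎

## 3. The exact condition for i.i.d. coefficients

In this section Assumption 2.1 holds and, for some $\varepsilon_0>0$,

$$E\|\theta_0\|^{\varepsilon_0}+E|v_0|^{\varepsilon_0}+E|f_{\theta_0}(0)|^{-\varepsilon_0}<\infty.\tag{3.1}$$

Both requirements on $\theta_0$ hold for every nonconstant Gaussian law, singular or not. Indeed, $f_\theta(0)$ is affine in $\theta$, and it is not identically zero by the definition of $q$. Example 4.1 will show that neither requirement can be dropped.

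The *top exponent* of i.i.d. matrices $g_k$ with $E\log^+\|g_1\|<\infty$ is $\lim n^{-1}E\log\|g_n\cdots g_1\|$. It is also the almost sure limit, for either order of multiplication. Let $\gamma$ be the top exponent of $\{F_k\}$. Let $\rho$ be the largest modulus of a root of $q$, with $\rho=0$ if $q=1$.

For invertible $g_k$, a probability measure $\nu$ on projective space is *stationary* if $E[g_1\nu]=\nu$. We write $\nu(Y)$ for the mass of the lines in a subspace $Y$. Every limit point of the time-averaged laws of the direction of $g_k\cdots g_1x$, $k<n$, is stationary, even when $x$ depends on $n$.

By (2.1), the vector $Z_k=(U_k^\tau,1)^\tau$ satisfies

$$Z_{k+1}=N_kZ_k,\qquad N_k=\begin{pmatrix}F_k&Tb\,v_k\\0&1\end{pmatrix}.$$

Since $\|F_k^{-1}\|\le\|F_k\|^{s-1}/|f_{\theta_k}(0)|$, both $\|N_k\|$ and $\|N_k^{-1}\|$ have a moment of positive order. The proof of the next lemma is the argument of Furstenberg and Kifer [7].

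**Lemma 3.1.** $\displaystyle\liminf_{n\to\infty}\frac1n\min_{\|z\|=1}E\log\|N_{n-1}\cdots N_0z\|\ge\gamma$.

*Proof.* Suppose that the lower limit is less than some $\gamma'<\gamma$. Time averaging gives a stationary measure for which the continuous function $E\log(\|N_0z\|/\|z\|)$ has integral at most $\gamma'$. We may take this measure extreme, hence ergodic. By the ergodic theorem, the subspace

$$Y=\{z:\ \limsup_n n^{-1}\log\|N_{n-1}\cdots N_0z\|\le\gamma'\ \text{a.s.}\}$$

is nonzero. It is invariant by Fubini's theorem. Applying Lemma 2.2(iii) to its preimage under $(x,t)\mapsto(Tx,t)$ gives $Y\supset\mathbb R^s\times\{0\}$. This contradicts the definition of $\gamma$. ∎

For necessity we need the following fact.

**Proposition 3.1.** Let $g_k$ be i.i.d. invertible linear maps of a finite-dimensional real space $V$, with $\log\|g_1^{\pm1}\|$ integrable and top exponent at most zero. Let $W\ne0$ be an invariant subspace on which they preserve a fixed inner product. Suppose that every invariant subspace contains $W$ or is contained in it. Then every stationary measure is carried by $W$.

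The affine case goes back to Bougerol and Picard [9], and Aoun and Sert [11] classify stationary measures in much greater generality. We claim no novelty for the proposition. A direct proof is given in Appendix A.

**Theorem 3.1.** Under Assumption 2.1 and (3.1), the following are equivalent:

(i) $\rho<\max\{1,e^\gamma\}$;

(ii) Condition 1.1 holds;

(iii) LMS is exponentially stable for some, or equivalently every, $\mu\in(0,1]$;

(iv) the mean excitation condition (1.5) holds for some $h$;

(v) $\sup_kE\|P_k\|<\infty$ for some, or equivalently every, choice of $P_0,Q,R$.

If they fail, there is a unit vector $w$ such that

$$\frac1n\sum_{k<n}E[w^\tau\Psi_kw]\longrightarrow0.\tag{3.2}$$

*Proof.* By (G1)–(G3), (ii) implies (iii) and (v), and (iii) implies (iv). We show that (i) implies (ii), that failure of (i) implies (3.2), and that (3.2) excludes (iv) and (v).

The definition of $u_k$ gives $\varphi_{k+1}=B\varphi_k+bu_k$, where $B$ is the companion matrix of $z^sq(z)$. Thus for each $\rho_1>\rho$ there is $C_1$ such that, for all $n$,

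$$\|\varphi_n\|\le C_1\rho_1^n\|\varphi_0\|+C_1\sum_{j=1}^n\rho_1^{n-j}\|U_j\|.\tag{3.3}$$

*Step 1: (i) implies (ii) when $\gamma<0$.* Here $\rho<1$. Applying (3.3) without noise shows that $\{A_k\}$ has a negative top exponent. Choose $h\ge2p$ with $E\log\|A_{h-1}\cdots A_0\|<0$. Then $E\|A_{h-1}\cdots A_0\|^\varepsilon<1$ for all small $\varepsilon\in(0,1]$. So $V_k=\|\varphi_{kh}\|^\varepsilon$ satisfies the drift inequality of Lemma 2.1. Lemma 2.3 supplies the lower bound on $\lambda_k$, since $\chi(x)^2\le1+\|x\|^2$.

*Step 2: (i) implies (ii) when $\gamma\ge0$.* The regressors may now explode, so we use a small power of $\chi$ as the Lyapunov function. Repulsion from a slower invariant subspace is familiar from [10], [11].

Choose $\rho<\rho_1<e^\gamma$. Dividing (3.3) by $\|Z_h\|\ge1$ gives $\chi(\varphi_h)\le e^X\chi(\varphi_0)+\Xi$, where

$$X=\log\frac{C_1\rho_1^h\|Z_0\|}{\|Z_h\|},\qquad \Xi=1+C_1\sum_{j=1}^h\rho_1^{h-j}\prod_{i=j}^{h-1}\|N_i^{-1}\|.$$

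By Lemma 3.1, we can fix $h\ge2p$ so that $EX\le-1$ for every $\varphi_0$. Moreover, $|X|\le X^*$ for a variable $X^*$ that does not depend on $\varphi_0$ and has an exponential moment. For small $\varepsilon\in(0,1]$, therefore,

$$Ee^{\varepsilon X}\le1-\varepsilon+\varepsilon^2E[(X^*)^2e^{\varepsilon X^*}]\le1-\varepsilon/2,\qquad E\Xi^\varepsilon<\infty.$$

By the Markov property, $V_k=\chi(\varphi_{kh})^\varepsilon$ satisfies the drift inequality. Lemmas 2.1 and 2.3 give (ii).

*Step 3: failure of (i) implies (3.2).* Let $\rho\ge\max\{1,e^\gamma\}$. We prove

$$\frac1n\sum_{k<n}E\chi(\varphi_k)^{-2}\longrightarrow0.\tag{3.4}$$

This gives (3.2), with $w^\tau$ proportional to a row of $T$.

Let $q^*$ be a monic real irreducible factor of $q$ whose roots have modulus $\rho$. Filtering the output by $q/q^*$ produces a model with polynomials $f_\theta q^*$ and the same $U_k$. Its regressor is a linear function of $\varphi_k$, so its ratio $\chi$ is at most a constant times the original one. We may therefore assume $q=q^*$.

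The matrices $g_k=M_k/\rho$ are now invertible, with $\log\|g_k^{\pm1}\|$ integrable. Their restriction to $W$ is a fixed matrix with simple eigenvalues of modulus one, so it preserves an inner product.For such matrices in block triangular form, the top exponent is the maximum of those of the diagonal blocks [7, Lemma 3.6]. Here it is

$$\max\{0,\ \gamma-\log\rho,\ -\log\rho\}=0.$$

By Lemma 2.2(iii) and Proposition 3.1, every stationary measure is carried by $W$.

Finally, $\chi(x)^{-2}$ is the value at $(x,1)$ of $(t^2+\|Tx\|^2)/(t^2+\|x\|^2)$. This function is continuous on projective space and vanishes on $W$. Every limit point of the averaged laws is stationary, so (3.4) follows.

*Step 4: (3.2) excludes (iv) and (v).* For (iv) this is immediate. For (v), note that (1.4) implies, for all $z,z'$,

$$z'^\tau P_{k+1}^{-1}z'\le z^\tau P_k^{-1}z+R^{-1}(\varphi_k^\tau z)^2+(z'-z)^\tau Q^{-1}(z'-z).$$

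Sum this along the path

$$z_k=\frac{k-m}{N}(I-\Psi_k)w\quad(m\le k<m+N),\qquad z_{m+N}=w.$$

Both $(\varphi_k^\tau z_k)^2$ and $\|\Psi_kw\|^2$ are at most $w^\tau\Psi_kw$ for $k<m+N$. Hence

$$\|P_{m+N}\|^{-1}\le w^\tau P_{m+N}^{-1}w\le C\Big(\frac1N+\sum_{k=m}^{m+N-1}w^\tau\Psi_kw\Big).$$

By (3.2), for each $N$ there is an $m$ for which the last sum has expectation at most $1/N$. Jensen's inequality gives $E\|P_{m+N}\|\ge N/(2C)$. ∎

**Example 3.1.** Let the increments of the output follow a first-order model,

$$y_k-y_{k-1}=\zeta_k(y_{k-1}-y_{k-2})+v_k,$$

where $\zeta_k\sim N(0,\sigma^2)$, $\sigma>0$, and $v_k\sim N(0,1)$ are all independent. Then $q=z-1$ and

$$\gamma=E\log|\zeta_0|=\log\sigma-\tfrac12(\gamma_E+\log2),$$

with $\gamma_E$ Euler's constant. Thus LMS is exponentially stable if and only if

$$\sigma^2>2e^{\gamma_E}=3.562\ldots.$$

Stability of the algorithm here requires fluctuations large enough to make the system explosive.

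## 4. The exact tail condition for dominated coefficients

We now turn to the second class in [1]. The following assumption is weaker than the noise assumption (3.6) of that paper.

**Assumption 4.1.** The $v_k$ are independent, and $\sup_kE|v_k|^{\varepsilon_0}<\infty$ for some $\varepsilon_0>0$. For some $L$, both $P(|v_k|\le L)$ and $\operatorname{Var}(v_k\mid|v_k|\le L)$ are bounded away from zero.

As in [1, Proposition 3.3], let $A$ be stable and suppose that

$$\|A_k-A\|\le\beta_k,\qquad \beta_k=\beta\beta_{k-1}+e_k,\qquad \beta_{-1}=0,\quad 0\le\beta<1,\quad e_k\ge0.\tag{4.1}$$

Here $(A_k,e_k)$ is adapted to a filtration $\{\mathcal F_k'\}$ independent of the noise, and $e_{k+1}$ is independent of $\mathcal F_k'$. We take $\mathcal F_k=\sigma\{\mathcal F_{k-1}',v_i,\ i<k\}$, with $\mathcal F_0$ trivial.

Guo assumes that $\sup_kE\exp(e_k/\delta)$ is close to one for a small $\delta$. Since $\log^2(1+x)\le x$, his assumption implies (4.2) below.

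**Theorem 4.1.** For every $A$, $\beta$, $\kappa>0$ and $K_0<\infty$ there is $\delta>0$ such that, under Assumption 4.1, every model (4.1) with

$$\sup_kE\exp\{\kappa\log^2(1+e_k/\delta)\}\le K_0\tag{4.2}$$

satisfies Condition 1.1.

*Proof.* Choose a norm with $\|A\|_*\le a$, where $0<a<1$, and $c_1>0$ such that $\|A_k\|_*\le a(1+c_1\beta_k)$. We weight the state by the growth still to come from past innovations; compare the treatment of doubly stochastic models in [13]. Define

$$G(x)=\sum_{j\ge0}\log(1+c_1\beta^jx).$$

This function is increasing and subadditive, and

$$G(x)\le C\min\{x,\ 1+\log^2(1+x)\}.$$

For the second bound, only $O(1+\log(1+x))$ terms have $c_1\beta^jx\ge1$, and the remaining terms have bounded sum.

Fix a small $\varepsilon\in(0,1]$. By (4.2), $Ee^{2\varepsilon G(e_k)}$ is bounded uniformly in $k$ and $\delta\le1$. Also $P(e_k>\sqrt\delta)\to0$ uniformly as $\delta\to0$. Hence, for $\delta$ small enough,

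$$\alpha:=\sup_kE\xi_k^\varepsilon<1,\qquad \xi_k=ae^{G(e_k)}.$$

By Jensen's inequality, we may then decrease $\varepsilon$ below $\varepsilon_0$.

Put $D_k=e^{G(\beta\beta_{k-1})}\ge1$ and $Y_k=D_k\|\varphi_k\|_*$. Subadditivity gives

$$(1+c_1\beta_k)D_{k+1}=e^{G(\beta_k)}\le e^{G(e_k)}D_k.$$

If $1+c_1\beta_k\ge1/a$, then $D_{k+1}\le\xi_kD_k$. Otherwise $D_{k+1}$ is bounded. Consequently,

$$D_{k+1}\le\xi_kD_k+C,\qquad Y_{k+1}\le\xi_kY_k+C|v_k|D_{k+1}.$$

Taking powers and conditional expectations yields

$$E[D_{k+1}^\varepsilon|\mathcal F_k]\le\alpha D_k^\varepsilon+C,\qquad E[Y_{k+1}^\varepsilon|\mathcal F_k]\le\alpha Y_k^\varepsilon+C_2D_k^\varepsilon.$$

Thus $V_k=Y_k^\varepsilon+2C_2(1-\alpha)^{-1}D_k^\varepsilon$ satisfies a drift inequality with factor $(1+\alpha)/2$. By iteration, $V_{kp}$ also satisfies a drift inequality.

On $\{V_k\le K\}$, both $\varphi_k$ and $\beta\beta_{k-1}$ are bounded. With conditional probability bounded away from zero, $e_k,\dots,e_{k+p-1}$ are below a fixed constant and $|v_k|,\dots,|v_{k+p-1}|\le L$. Condition on this event, on $\mathcal F_k$ and on $\mathcal F_\infty'$. Then $\varphi_{k+p}$ is bounded, and it equals a fixed vector plus

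$$J\,(v_{k+p-1},\dots,v_k)^\tau,$$

where $J$ is triangular with unit diagonal and bounded entries. Its covariance is therefore bounded below. It follows that $E[\Psi_{k+p}|\mathcal F_k]\ge c(K)I$ on $\{V_k\le K\}$. Lemma 2.1, with $h=p$, completes the proof. ∎

To show that (4.2) is optimal, take $p\ge2$ and the model

$$y_k=\tfrac12y_{k-1}+u_k,\qquad u_k=\zeta_ku_{k-1}+v_k,\tag{4.3}$$

with $u_{-1}=y_{-1}-\frac12y_{-2}$ and a nonnegative sequence $\{\zeta_k\}$ independent of the noise. Its characteristic polynomials are $z^{p-2}(z-\frac12)(z-\zeta_k)$. A burst in $\zeta_k$ inflates the output, which then decays along the common root. Write $\Pi_{j,k}=\zeta_{j+1}\cdots\zeta_k$, with $\Pi_{k,k}=1$.

**Lemma 4.1.** Under Assumption 4.1 there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0\le t\le m\le n^2$. Let $\mathcal B\in\sigma\{\zeta_k,\,k\ge0\}$ be an event on which $\zeta_0\le n$ and

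$$\Pi_{j,k}\le2^{-n}2^{t-k}\Pi_{0,t},\qquad 0\le j\le k,\quad m<k\le m+n.\tag{4.4}$$

Then $E\|\Phi_\mu(m+n+1,m+1)\|\ge cP(\mathcal B)$ for every $\mu\in(0,1]$.

Moreover, (4.4) holds with $m=t+n$ whenever

$$\zeta_1,\dots,\zeta_t\ge1,\qquad \Pi_{0,t}\ge16^n,\qquad \sum_{k=t+1}^{t+2n}\log^+(8\zeta_k)\le n\log2.\tag{4.5}$$

*Proof.* Fix a coefficient sequence in $\mathcal B$. Since $v_0$ is nonconstant, there is $\delta_0>0$ with $P(|v_0-x|\ge\delta_0)\ge\delta_0$ for all $x$. The output $y_m$ is affine in $v_0$, with slope

$$\sum_{j=0}^m2^{j-m}\Pi_{0,j}\ge2^{t-m}\Pi_{0,t}.$$

By this and Markov's inequality, for large $n$ the two bounds

$$2^{m-t}|y_m|\ge\delta_0\Pi_{0,t},\qquad |u_0|+\sum_{j=1}^{m+n}|v_j|\le2^{n/2}$$

hold together with conditional probability at least $\delta_0/2$. For $m<k\le m+n$, (4.4) then gives

$$2^{k-t}|u_k|\le2^{-n/2}\Pi_{0,t},\qquad 2^{k-t}|y_k|\ge(\delta_0-n2^{-n/2})\Pi_{0,t}.$$

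With $w=(1,-\frac12,0,\dots,0)^\tau$, we obtain $\|\Psi_{k+1}w\|\le|u_k|/|y_k|\le C2^{-n/2}$. The factors in (1.3) are contractions, so their product moves $w$ by at most $Cn2^{-n/2}$. Its norm is thus at least $1/2$ for large $n$.

Under (4.5), $\Pi_{j,k}\le8^{j-k}2^n$ for $t\le j\le k\le t+2n$. Let $k>t+n$. If $j\le t$, then $\Pi_{j,k}\le\Pi_{0,t}8^{t-k}2^n$, which gives (4.4). If $j>t$, then $\Pi_{j,k}\le2^n=2^{-n}4^{-n}16^n$, which also gives (4.4). ∎

For $\zeta_k=\beta_k/2$, the model (4.3) belongs to the class (4.1), with $A$ the companion matrix of $z^{p-1}(z-\frac12)$.

**Theorem 4.2.** Let $p\ge2$, $0<\beta<1$, and let Assumption 4.1 hold. Let the $e_k\ge0$ be i.i.d. and independent of the noise, with $Ee_0\le(1-\beta)/40$. Consider (4.3) with $\zeta_k=\beta_k/2$. If LMS is exponentially stable for some $\mu$, and in particular if Condition 1.1 holds, then

$$E\exp\{\kappa\log^2(1+e_0)\}<\infty\quad\text{for some }\kappa>0.\tag{4.6}$$

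*Proof.* For large $t$, put $n=\lfloor t^2\log(1/\beta)/(2\log16)\rfloor$, so that $n\ge t$. Let $\mathcal B$ be the intersection of the independent events

$$\{2\beta^{-t}\le e_1<2\beta^{-t-1}\},\qquad \Big\{\sum_{0\le i\le3n,\ i\ne1}e_i\le\tfrac3{20}(1-\beta)n\Big\}.$$

The second has probability at least $1/2$ by Markov's inequality.

On $\mathcal B$ we have $\zeta_0\le n$, and $\zeta_k\ge\beta^{k-1-t}\ge1$ for $1\le k\le t$. Hence $\Pi_{0,t}\ge\beta^{-t(t+1)/2}\ge16^n$. For large $t$ we also have

$$\sum_{k=t+1}^{t+2n}8\zeta_k\le\frac8{\beta(1-\beta)}+\frac35n\le n\log2.$$

So (4.5) holds. Exponential stability and Lemma 4.1 give

$$P(2\beta^{-t}\le e_1<2\beta^{-t-1})\le C\lambda^n\le Ce^{-ct^2}.$$

Summing over $t$ proves (4.6). ∎

**Remark 4.1.** Property (4.6) is unchanged by rescaling. Let $e_k=\delta\eta_k$, with $\eta_k\ge0$ i.i.d. of finite mean. By Theorems 4.1 and 4.2, for all sufficiently small $\delta>0$ the model of Theorem 4.2 satisfies Condition 1.1 exactly when $\eta_0$ satisfies (4.6). For instance, the tail $P(\eta_0>x)=\exp\{-(\log x)^{3/2}\}$, $x\ge1$, has finite moments of every order. Yet LMS is not exponentially stable for any step size, however small $\delta$ is.

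**Example 4.1.** Take (4.3) with standard Gaussian noise and positive i.i.d. $\zeta_k$ such that $E|\log\zeta_0|<\infty$. Then $\rho=1/2$, so inequality (i) of Theorem 3.1 holds. In each case below, one part of (3.1) fails and LMS is not exponentially stable.

(a) Let $\zeta_0$ be bounded away from zero, with $E\log^+(8\zeta_0)\le\frac14\log2$ and $E\zeta_0^\varepsilon=\infty$ for every $\varepsilon>0$. For $t=1$ and large $n$, (4.5) and $\zeta_0\le n$ hold with probability at least $\frac14P(\zeta_0\ge16^n)$. This does not decay exponentially.

(b) Let $\zeta_0\le4$, $E\log\zeta_0>0$, and $E\zeta_0^{-\varepsilon}=\infty$ for every $\varepsilon>0$. Fix an integer $K$ with $KE\log\zeta_0>\log16$, and take $m=t=Kn$. On $\{\Pi_{0,t}\ge16^n,\ \zeta_{t+1}\le4^{-t}\}$, the left side of (4.4) is at most $4^n$, so (4.4) holds. For large $n$ this event has probability at least $\frac12P(\zeta_0\le4^{-Kn})$, which does not decay exponentially.

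## Conclusions

For nonconstant i.i.d. coefficients and noise satisfying (3.1), Guo's excitation condition is necessary as well as sufficient for exponential stability of LMS and for boundedness in mean of the KF matrix $P_k$. It is decided by the common roots and one Lyapunov exponent. For his dominated class, log-normal tails are the exact limit.

The LMS and KF tracking bounds of [1, Theorems 4.1 and 4.2] require no moments of the regressors. Under their assumptions on the disturbances and initial error, they therefore apply to every explosive model shown here to satisfy Condition 1.1. His bound for least squares with forgetting does require such moments, and we have not extended it. Nor have we classified general dependent coefficient processes with a common root.

## Appendix A

*Proof of Proposition 3.1.* Suppose that some stationary measure is not carried by $W$. Restricting it to the complement and normalizing gives a stationary $\nu$ with $\nu(W)=0$.

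Let $\mathcal S$ be the semigroup with identity generated by the support of $g_1$ in $GL(V)$, and let $\Gamma$ be the group it generates. They have the same invariant subspaces. Put $G_n=g_1\cdots g_n$. Extend the inner product of $W$ to $V$, so that $\|G_n\|\ge1$.

*Step 1.* Let $\Gamma_0$ be a normal subgroup of finite index in $\Gamma$. We show that every nonzero $\Gamma_0$-invariant subspace meets $W$ nontrivially.

Otherwise take a minimal such subspace $Y$ with $Y\cap W=0$. The space $V'=\sum_{g\in\Gamma}gY$ is invariant, so it strictly contains $W$. It is a sum of irreducible $\Gamma_0$-modules. Hence there is a projection of $V'$ onto $W$ that commutes with $\Gamma_0$. Averaging its conjugates over $\Gamma/\Gamma_0$ gives one that commutes with $\Gamma$. Its kernel is a nonzero invariant subspace meeting $W$ trivially, contrary to the hypothesis.

*Step 2.* We reduce to a measure that vanishes on proper subspaces.

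Consider the subspaces of positive $\nu$-mass and least dimension. Any two meet in a null set, so their largest mass is attained by finitely many of them, say $V_1,\dots,V_l$. The identity $\nu(V_i)=E\nu(g_1^{-1}V_i)$ shows that $\Gamma$ permutes these subspaces. Let $\Gamma_0$ be the kernel of this action.

The first time $\sigma\ge1$ with $G_\sigma\in\Gamma_0$ has finite mean. By Wald's identity, $\log\|G_\sigma^{\pm1}\|$ is integrable. Independent copies of $G_\sigma$ have nonpositive top exponent. By optional stopping of the bounded martingale $G_n\nu$, the measure $\nu$ is stationary for them.

Their invariant subspaces are exactly those of $\Gamma_0$. To see this, cut a word in $\mathcal S\cap\Gamma_0$ at its returns to $\Gamma_0$; each piece lies in the support of $G_\sigma$. Moreover, $\mathcal S\cap\Gamma_0$ generates $\Gamma_0$. Indeed, coset representatives can be chosen in $\mathcal S$, and a Schreier generator $t_1gt_2^{-1}$ equals $(t_1gt_3)(t_2t_3)^{-1}$ for any $t_3\in\mathcal S$ with $t_2t_3\in\Gamma_0$.

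Replace $V$ by $V_1$, $W$ by $W\cap V_1$, $g_1$ by $G_\sigma|_{V_1}$, and $\nu$ by its normalized restriction. Keep the same notation. The moment, exponent and isometry hypotheses persist, and $\nu$ now vanishes on every proper subspace. By Step 1,

$$0\ne W\ne V,\quad\text{and every nonzero invariant subspace meets $W$ nontrivially.}\tag{A.1}$$

For any matrix $H\ne0$, the measure $H\nu$ is now well defined and continuous in $H$. The smallest subspace carrying it is $\operatorname{Im}H$.

*Step 3.* We use two standard facts [8, Chapter II, Lemmas 2.1 and 2.3].

(a) Almost surely $G_n\nu$ converges to a measure $\nu_\omega$, and $E\nu_\omega=\nu$. For each $k$, also $G_ng\nu\to\nu_\omega$ for almost every $g$ under the law of $G_k$.

(b) If the partial sums of a stationary integrable sequence tend to $+\infty$ almost surely, its mean is positive.

By (a) and continuity, almost surely every limit point $H$ of $G_n/\|G_n\|$ satisfies

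$$Hg\nu=\nu_\omega\qquad(g\in\mathcal S).\tag{A.2}$$

Thus $\operatorname{Im}H=L_\omega$, the smallest subspace carrying $\nu_\omega$.

The smallest invariant subspace containing $L_\omega$ is unchanged by shifting $\{g_k\}$, so it is almost surely constant. It carries $\nu$, and hence equals $V$.

For each fixed $\ell\ne0$ we have $\nu_\omega(\ell^\perp)=0$ almost surely. So $H^\tau\ell\ne0$ for every limit point $H$, and

$$\inf_n\|G_n^\tau\ell\|/\|G_n\|>0\quad\text{a.s.}\tag{A.3}$$

Now take an independent unit vector $\ell$ whose direction is stationary for $g_1^\tau$. Then $\log\|G_n^\tau\ell\|$ is a sum of stationary integrable increments with nonpositive mean. By (b) and (A.3), with positive probability a subsequence of $G_n$ itself converges. Its limit $H$ maps $W$ isometrically onto $W$ and satisfies (A.2). In particular, $W\subset L_\omega$.

For any such $H$, the subspace $\bigcap_{g\in\mathcal S}\ker(Hg)$ is invariant and meets $W$ trivially. By (A.1) it is zero. Hence there are finitely many $h_i\in\mathcal S$ such that

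$$\|X\|\le C\sum_i\|Hh_iX\|\quad\text{for every matrix }X.\tag{A.4}$$

*Step 4.* We show that $\mathcal S$ is bounded. By (A.4), it suffices to bound $H\mathcal S$.

If $H\mathcal S$ were unbounded, a normalized unbounded sequence in it would have a limit $H'\ne0$ with $H'W=0$. This $H'$ would also satisfy (A.2). Since the spaces $gL_\omega$ span $V$, there is $g\in\mathcal S$ with $H'gH\ne0$. As $H$ is a limit of elements of $\mathcal S$, continuity gives $H'gH\nu=\nu_\omega$. Thus $H'g$ maps $L_\omega$ onto itself. But it annihilates the nonzero subspace $W\subset L_\omega$, which is impossible.

*Step 5.* Let $\Lambda$ be a limit point of $n^{-1}\sum_{k<n}EG_kG_k^\tau$. Then $Eg_1\Lambda g_1^\tau=\Lambda$. By (A.3) and Fatou's lemma, $\Lambda$ is positive definite.

The process $G_n\Lambda G_n^\tau$ is a bounded martingale. For each fixed $k$, its $k$-step increments therefore have summable mean squares. Hence, almost surely,

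$$G_n(g\Lambda g^\tau-\Lambda)G_n^\tau\to0$$

for almost every $g$ under the law of $G_k$. Choosing $\omega$ and a subsequential limit $H$ accordingly, we obtain

$$Hg\Lambda g^\tau H^\tau=H\Lambda H^\tau\qquad(g\in\mathcal S).\tag{A.5}$$

For $g\in\mathcal S$, the invertible map $X\mapsto gXg^\tau$ sends the affine hull of $\{g'\Lambda g'^\tau:g'\in\mathcal S\}$ into itself, and hence onto itself. So (A.5) extends to all $g\in\Gamma$.

Thus $H\Gamma$ is bounded, and by (A.4) so is $\Gamma$. A bounded group preserves an inner product. The corresponding orthogonal complement of $W$ is invariant, contradicting (A.1). ∎

## References

[1] L. Guo, *Stability of recursive stochastic tracking algorithms*, SIAM J. Control Optim., 32 (1994), pp. 1195–1225.

[2] L. Guo, *Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence*, IEEE Trans. Automat. Control, 35 (1990), pp. 141–147.

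[3] P. Priouret and A. Yu. Veretennikov, *A remark on the stability of the L.M.S. tracking algorithm*, Stochastic Anal. Appl., 16 (1998), pp. 119–129.

[4] E. Moulines, P. Priouret and F. Roueff, *On recursive estimation for time varying autoregressive processes*, Ann. Statist., 33 (2005), pp. 2610–2654.

[5] A. Durmus, E. Moulines, A. Naumov, S. Samsonov and H.-T. Wai, *On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning*, Proc. COLT, 2021; arXiv:2102.00185.

[6] I. Berkes, L. Horváth and S. Ling, *Estimation in nonstationary random coefficient autoregressive models*, J. Time Ser. Anal., 30 (2009), pp. 395–416.

[7] H. Furstenberg and Y. Kifer, *Random matrix products and measures on projective spaces*, Israel J. Math., 46 (1983), pp. 12–32.

[8] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*, Birkhäuser, Boston, 1985.

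[9] P. Bougerol and N. Picard, *Strict stationarity of generalized autoregressive processes*, Ann. Probab., 20 (1992), pp. 1714–1730.

[10] R. Aoun and Y. Guivarc'h, *Random matrix products when the top Lyapunov exponent is simple*, J. Eur. Math. Soc., 22 (2020), pp. 2135–2182.

[11] R. Aoun and C. Sert, *Stationary probability measures on projective spaces 1: block-Lyapunov dominated systems* and *2: the critical case*, arXiv preprints, 2022 and 2023.

[12] F. Beukers and G. Heckman, *Monodromy for the hypergeometric function ${}_nF_{n-1}$*, Invent. Math., 95 (1989), pp. 325–354.

[13] S. P. Meyn and L. Guo, *Geometric ergodicity of a doubly stochastic time series model*, J. Time Ser. Anal., 14 (1993), pp. 93–108.
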